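# Monotone Real Circuits: A Strongly Exponential Lower Bound via Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone real circuit may use any nondecreasing function of two real numbers as a gate. Such gates have no finite description, so the usual counting argument fails. We ask whether they allow every monotone Boolean function of $d$ variables to be computed in size $2^{o(d)}$. We prove that they do not: for all large $d$, some monotone function requires $2^{d/16}$ gates. The worst-case complexity of the model is therefore $2^{\Theta(d)}$, and this remains true for gates of fan-in $d/400$. The proof rewrites the circuit as a Kolmogorov–Arnold network (KAN) with monotone edges and rounds every node upward to a polynomial-size grid. A hypercontractive inequality controls the rounding, and a parameter count applies to the rounded network. We also obtain exponential lower bounds for circuits of slice gates, a polynomial one-sided simulation of real gates by Boolean gates, and a curse of dimensionality for monotone KANs with arbitrarily complex edges.

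## 1 Introduction

Monotone real circuits were introduced to prove lower bounds for cutting-planes proofs (Pudlák, 1997; Haken & Cook, 1999). Their inputs and output are Boolean, their wires carry real numbers, and each gate is an arbitrary nondecreasing function of two arguments. They can simulate any feedforward network with nonnegative weights and nondecreasing activations.

A surprising construction of Rosenbloom (1997) shows how much such gates can store. Every slice function of $d$ variables has a monotone real circuit of size $O(d)$, although there are doubly exponentially many slice functions. Hence one cannot find a hard function by counting small circuits. Applebaum et al. (2022) showed that size $1.5^{d+o(d)}$ suffices for every monotone function. They ruled out size $2^{d^{1-\varepsilon}}$ for a restricted, formula-like class of circuits, and observed that similar bounds for general circuits seemed out of reach. To our knowledge, no lower bound beyond $2^{d^{1/2+o(1)}}$ was known for the general model, even for a non-explicit function.

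We show that *arbitrary monotone real gates do not remove the exponential dependence on $d$* (Theorem 1). Our plan comes from Ni et al. (2026), who prove the curse of dimensionality (CoD) for spline-KANs. They move to a second model with a controlled parameter count, prove a capacity bound there, and carry the bound back.

Their bridge is an exact representation. By Rosenbloom's construction, no exact bridge to a low-capacity model exists in our setting, so we build a one-sided bridge. After writing the circuit as a monotone KAN, we round each node upward to a grid of quantiles. The rounded network accepts everything that the original accepts. On the other hand, with high probability, all the rounding together raises each node less than switching on a random half of the zero input bits would. This holds at any depth. A random monotone DNF then defeats all rounded networks at once.

The paper makes three contributions: (i) a $2^{\Omega(d)}$ lower bound for unrestricted monotone real circuits, which is optimal up to the constant in the exponent; (ii) a one-sided bridge from real gates to finite grids, and from there to monotone Boolean circuits, at polynomial cost; and (iii) consequences for slice gates and for the approximation of smooth monotone functions.

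## 2 Related Work

### 2.1 Upper bounds from slice structure

A slice function is $0$ below some Hamming weight, $1$ above it, and arbitrary at that weight. The general secret-sharing schemes of Liu & Vaikuntanathan (2018) and Applebaum & Nir (2021) decompose a monotone function into such pieces. Applebaum et al. (2022) interpret these schemes as formulas over slice gates and combine them with Rosenbloom's construction to obtain their upper bound. They also prove that such formulas need size $2^{d^{1-o(1)}}$ for an explicit function. Our hard function is not explicit, but our bound is $2^{\Omega(d)}$ and allows gates to be reused.

### 2.2 Lower bounds for monotone circuits

Pudlák (1997), Haken & Cook (1999) and Jukna (1999) prove bounds of the form $2^{d^{c}}$, with $c<1/2$, for monotone real circuits. Garg et al. (2018) obtain further bounds by lifting from resolution. For monotone Boolean circuits, Cavalar et al. (2022) reach $2^{d^{1/2-o(1)}}$. All these results concern explicit functions. In the Boolean model, counting immediately gives much larger non-explicit bounds. We supply a substitute for that argument in the real model.

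Replacing gates one at a time and summing the errors is the pattern of Razborov's (1985) approximation method. Our approximators are rounded copies of the whole circuit. We bound each error by hypercontractivity for correlated sources (Ahlswede & Gács, 1976), in the way that Bogdanov & Mossel (2011) bound the probability that two parties extract the same random string.

### 2.3 Capacity limits of KANs and monotone networks

Liu et al. (2024) introduce KANs, together with a grid update that adapts spline knots to the distribution of activations. Our quantile grids are a version of that device. Building on Yarotsky (2017), Ni et al. (2026) show that spline-KANs need exponentially many coefficients on Sobolev balls. No such bound holds for the number of unrestricted edges, since $O(d^2)$ continuous edges represent every continuous function (Kolmogorov, 1957).

Polo-Molina et al. (2024) constrain the edges of a KAN to certify monotonicity. For threshold networks, Mikulincer & Reichman (2022) show that the analogous constraint can force superpolynomial size. Our bound counts only edges and allows every nondecreasing edge function.

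## 3 Preliminaries

Vectors are ordered coordinatewise, *monotone* means nondecreasing, and $|x|$ is the Hamming weight of $x\in\{0,1\}^d$. A *monotone DNF* is an OR of terms, each an AND of variables. The letters $c,C$ denote positive absolute constants.

Let $\pi$ be the distribution of $(x,y)\in\{0,1\}^d\times\{0,1\}^d$ in which the pairs $(x_i,y_i)$ are independent and uniform on $\{(0,0),(0,1),(1,1)\}$. Thus $\pi$ is uniform on the $3^d$ pairs with $x\le y$. Its marginals are
$$
\mu(x)=2^{d-|x|}3^{-d},\qquad \nu(y)=2^{|y|}3^{-d},
\tag{1}
$$
the product measures of bias $1/3$ and $2/3$. For a Boolean function $f$, we write $\mu(f)$ and $\nu(f)$ for the probabilities that $f=1$.

### 3.1 Monotone real circuits

**Definition 1 (Monotone real circuit).** A monotone real circuit of fan-in $k$ is a sequence of gates. Each gate applies an arbitrary monotone function $\mathbb R^k\to\mathbb R$ to inputs or earlier gates. The circuit computes a Boolean function $f$ if its last gate equals $f$ on $\{0,1\}^d$. The fan-in is $2$ unless stated otherwise.

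### 3.2 Monotone KANs

**Definition 2 (Monotone KAN).** A monotone KAN is a directed acyclic multigraph whose sources carry $x_1,\ldots,x_d$. Every other node $v$ computes
$$
z_v=\sum_{e:\,w\to v}\phi_e(z_w),
$$
where each $\phi_e:\mathbb R\to\mathbb R$ is an arbitrary monotone function. The output $g$ is the value of a designated non-input node. The network *classifies* $f$ if $f=\mathbf 1[g\ge\tau]$ on $\{0,1\}^d$ for some $\tau\in\mathbb R$.

**Binary form.** A monotone KAN with at most $m$ edges can be rewritten with exactly $m$ non-input nodes,
$$
z_v=\phi_v(z_{p(v)})+\psi_v(z_{q(v)}),\qquad v=1,\ldots,m,
\tag{2}
$$
where $p(v),q(v)$ are inputs or earlier nodes and $z_m$ is the output. To do so, split long sums using identity edges, add zero edges where necessary, and pad with copies of the output.

**Definition 3 (Grid KAN).** An $(m,G)$-grid KAN is a network of the form (2) with a set $\Gamma_v\subset\mathbb R$ of at most $2G$ knots at each non-input node. Input nodes are unchanged, and the other nodes compute
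$$
\hat z_v=\big\lceil \phi_v(\hat z_{p(v)})+\psi_v(\hat z_{q(v)})\big\rceil_{\Gamma_v}.
$$
Here $\lceil t\rceil_\Gamma$ is the least knot that is at least $t$, and such a knot must exist on every Boolean input. We write $\mathcal H_{m,G}$ for the set of Boolean functions classified by $(m,G)$-grid KANs.

A grid KAN is essentially a spline-KAN of degree zero with free knots. Only $O(G)$ real parameters matter at each node.

### 3.3 Exact realization of real gates by monotone KANs

Hrubeš & Pudlák (2018) show that, on the Boolean cube, a gate of fan-in $k$ can be replaced by $O(d^{k-1})$ additions and unary monotone gates. We need a version that stays useful when $k$ is proportional to $d$.

**Lemma 1 (KAN normal form).** *Let $D\subset\mathbb R^d$ have at most $2^b$ points, where $b\ge0$ is an integer. A monotone real circuit with $s$ gates of fan-in $k$ agrees on $D$ with a monotone KAN that has at most*
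$$
d+(2k+9)\binom{b+k-1}{k-1}s
$$
*edges.*

The proof, in Appendix A.1, uses the multidimensional divide-and-conquer recursion of Bentley (1980).

## 4 Worst-Case Size of Monotone Real Circuits

We first cover the accepting set of a monotone KAN by that of a grid KAN (Lemma 3). We then construct a DNF that has no such cover (Lemma 5). Theorem 1 carries the resulting bound back to circuits.

### 4.1 Rounding bridge

The bridge rests on the fact that $x$ and $y$ rarely fall into two prescribed small sets together.

**Lemma 2 (Hypercontractivity of the monotone coupling).** *For all $A,B\subset\{0,1\}^d$,*
$$
\pi(A\times B)\le\big(\mu(A)\nu(B)\big)^{2/3}.
$$

Inequalities of this type are standard. Appendix A.2 verifies the exponent.

**Lemma 3 (One-sided bridge).** *Suppose that a monotone KAN with at most $m$ edges classifies $f$. For every integer $G\ge1$ there is $h\in\mathcal H_{m,G}$ such that*
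$$
f\le h\ \text{ on }\{0,1\}^d,\qquad \mu(h)\le\nu(f)+mG^{-1/3}.
$$

*Proof sketch.* Run the rounded network on $x$ and the original network on $y$, where $(x,y)\sim\pi$. Place the knots of each node at the quantiles of both runs. The inequality $\hat z_v(x)\le z_v(y)$ holds at the inputs and is preserved by monotone edges. Rounding can break it only if both runs land between the same two knots. By Lemma 2, this has probability at most $G^{-1/3}$ per node. Appendix A.3 contains the details.

**Remark 1 (Why two measures are needed).** Lemma 3 is false with $\nu$ replaced by $\mu$. A slice function can encode arbitrary labels on a layer of $\mu$-measure $\Theta(d^{-1/2})$, and a low-capacity class cannot cover all these labelings with small excess. The gap between $\mu$ and $\nu$ makes information stored on a single layer irrelevant.

### 4.2 A lower bound for grid KANs

**Lemma 4 (Capacity of grid KANs).** *We have $\ln|\mathcal H_{m,G}|\le C\,mG\ln(2mdG)$.*

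The KAN form is what makes this bound nearly linear in $G$. A general monotone gate on a grid needs order $G^2$ bits to describe. The proof is in Appendix A.4.

**Lemma 5 (A DNF with no small cover).** *There are constants $c,d_0$ with the following property. Let $d\ge d_0$, $N\le2^{0.251d}$ and $1\le m\le c(N/d)^{1/4}$ be integers. Then some monotone DNF $f$ with at most $N$ terms satisfies:*

*(a) $\nu(f)\le1/4$;*

*(b) every $h\in\mathcal H_{m,8m^3}$ with $h\ge f$ has $\mu(h)>3/4$.*

*Proof sketch.* Take as terms $N$ random points drawn from $\mu$, excluding points of unusually low weight. A point drawn from $\nu$ is unlikely to dominate any of them, which gives (a). Part (b) is the union bound of Blumer et al. (1987) over the class in Lemma 4. Appendix A.5 gives the calculation.

### 4.3 Monotone real circuits require exponential size

**Theorem 1 (Strongly exponential lower bound).** *For every sufficiently large $d$ there is a monotone function $f:\{0,1\}^d\to\{0,1\}$ with the following properties.*

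*(a) Every monotone KAN that classifies $f$ has at least $2^{0.0627d}$ edges.*

*(b) Every monotone real circuit that computes $f$ has at least $2^{d/16}$ gates.*

*(c) Every monotone real circuit of fan-in at most $d/400$ that computes $f$ has at least $2^{d/30}$ gates.*

*More generally, for each $N\le2^{0.251d}$, some monotone DNF with at most $N$ terms requires monotone KANs with more than $c(N/d)^{1/4}$ edges.*

*Proof sketch.* If a network with $m$ edges classified the DNF of Lemma 5, then Lemma 3 with $G=8m^3$ would cover it by a set of $\mu$-measure at most $3/4$. Lemma 5(b) excludes this. Lemma 1 turns the edge bound into gate bounds. The constants are checked in Appendix A.6.

Every monotone function has a DNF of size $O(d2^d)$. Hence the worst-case size of monotone real circuits is $2^{\Theta(d)}$.

## 5 Boundaries Between Real and Boolean Monotone Models

The results of this section are proved in Appendix A.7.

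### 5.1 Circuits of slice gates

**Corollary 1.** *Any circuit for the function of Theorem 1 whose gates are slice functions, of any fan-in, has at least $2^{d/16-1}$ wires.*

Thus no decomposition into slices, with or without reuse of intermediate results, has total size $2^{o(d)}$ for all monotone functions. This limits the approach to secret sharing described in Section 2.1.

### 5.2 One-sided simulation by Boolean gates

Exact simulation of real gates by Boolean gates can have exponential cost (Rosenbloom, 1997). One-sided simulation has polynomial cost.

**Corollary 2.** *Let $f$ have a monotone real circuit with $s$ gates, and let $0<\eta<1$. Then a monotone Boolean circuit of size $O((sd)^7\eta^{-6})$ computes a function $h\ge f$ with $\mu(h)\le\nu(f)+\eta$.*

As a result, the random DNF can be derandomized under a standard hypothesis about ordinary circuits.

**Corollary 3.** *Suppose that some language decidable in time $2^{O(\ell)}$ requires Boolean circuits of size $2^{\Omega(\ell)}$ at all large input lengths $\ell$. Then some family of monotone functions computable in time $2^{O(d)}$ requires monotone real circuits of size $2^{\Omega(d)}$.*

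### 5.3 Smooth monotone targets

For $n\ge1$, let $F^{\uparrow}_{d,n}$ consist of the monotone functions in $C^n([0,1]^d)$ whose partial derivatives of orders $0,\ldots,n$ are bounded by one in absolute value. This is the monotone part of the class studied by Ni et al. (2026). Errors are measured in the uniform norm.

**Corollary 4 (Monotone KANs suffer from CoD).**

*(a) For all large $d$, some member of $F^{\uparrow}_{d,n}$ cannot be approximated with error below $2^{-n}$ by a monotone KAN with fewer than $2^{d/16}$ edges.*

*(b) For $0<\epsilon<1$, every member of $F^{\uparrow}_{d,n}$ can be approximated within $\epsilon$ by a monotone KAN with at most $(C\ln(2d/\epsilon))^d$ edges.*

Arbitrary monotone edges therefore make the dependence on accuracy polylogarithmic, while the dependence on dimension remains at least exponential.

## 6 Conclusion

Some monotone Boolean functions need $2^{\Omega(d)}$ monotone real gates, even when the fan-in is a small constant fraction of $d$. A single gate can store exponentially many bits, but a random upward perturbation of the input masks all but a polynomial number of its output levels. In KAN form, those levels can be counted like spline coefficients.

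**Limitations.** The unconditional hard function is obtained by sampling, and we prove no such bound for a function in NP. The optimal exponent remains between $1/16$ and $\log_2 1.5$. Corollary 1 restricts one method of constructing secret-sharing schemes and is not a lower bound for arbitrary schemes.

## Appendix A. Proofs and Supporting Results

We repeatedly use the following extension fact. Let $D$ be finite, and let $u:D\to\mathbb R^k$ and $z:D\to\mathbb R$ be such that $u(a)\le u(a')$ implies $z(a)\le z(a')$. Then $z$ is a monotone function of $u$, namely
$$
t\mapsto\max\big(\{z(a):u(a)\le t\}\cup\{\min z\}\big).
$$

### A.1 Proof of the normal form

*Proof of Lemma 1.* All nodes are viewed as functions on $D$.

**Maxima and minima.** Given nodes $w_1,w_2$, let $\rho$ be the rank function on the union of their value sets. If $r$ is the larger of the two ranks at a point, then $3^{\rho(w_1)}+3^{\rho(w_2)}\in(3^r,2\cdot3^r]$. Thus $\max(w_1,w_2)$ is a monotone function of this sum, and it costs three edges. The same holds for the minimum, using $-3^{-\rho(w_1)}-3^{-\rho(w_2)}$.

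**The recursion.** Define
$$
T(1,b)=T(k,0)=1,\qquad T(k,b)=T(k,b-1)+T(k-1,b)+2k+8 .
$$
Let $\ell:D\to\mathbb Z$ have fibers of size at most $2^b$. Let $u_1,\ldots,u_k,z:D\to[0,\frac12]$, with each $u_i$ injective, and assume that
$$
\ell(a)=\ell(a')\ \text{ and }\ u_i(a)\le u_i(a')\text{ for all }i
\quad\Longrightarrow\quad z(a)\le z(a').
\tag{3}
$$
We claim that $\ell+z$ can be computed from nodes $\ell+u_1,\ldots,\ell+u_k$ with at most $T(k,b)$ further edges.

If $k=1$ or $b=0$, then $\ell+z$ is a monotone function of $\ell+u_1$, and one edge suffices.

Otherwise, in each fiber of size $r$, set $\beta=0$ on the $\lceil r/2\rceil$ points with smallest $u_1$, and $\beta=1$ on the rest. The fibers of $\ell'=2\ell+\beta$ have size at most $2^{b-1}$. Since $\ell+\beta$ is a monotone function of $\ell+u_1$, each node
$$
\ell'+u_i=(\ell+\beta)+(\ell+u_i)
$$
costs two edges. By induction, $T(k,b-1)$ more edges give $\ell'+z$.

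Next define
$$
\bar z(a)=\max\{z(a'):\ \ell(a')=\ell(a),\ \beta(a')=0,\ u_i(a')\le u_i(a)\text{ for }i\ge2\},
$$
with $\max\emptyset=0$. This function satisfies (3) with respect to $\ell$ and $u_2,\ldots,u_k$, so $\ell+\bar z$ costs $T(k-1,b)$ edges. Where $\beta=0$, taking $a'=a$ shows that $\bar z\ge z$. Where $\beta=1$, every admissible $a'$ also has $u_1(a')<u_1(a)$, so (3) gives $\bar z\le z$.

Set $(A,B)=(z,0)$ where $\beta=0$, and $(A,B)=(\frac12,z)$ where $\beta=1$. Both $\ell+A$ and $\ell+B$ are monotone functions of $\ell'+z$. Checking the two values of $\beta$ gives
$$
\ell+z=\max\big(\min(\ell+A,\ \ell+\bar z),\ \ell+B\big).
$$
This last step costs $2+3+3=8$ edges, which proves the claim. Induction with Pascal's rule yields
$$
T(k,b)+2k+8\le(2k+9)\binom{b+k-1}{k-1}.
\tag{4}
$$

**Replacing the gates.** Use $d$ edges to compute a linear form $\iota$ that has positive coefficients and is injective on $D$. Consider a gate whose arguments $w_1,\ldots,w_k$ have already been computed. For small $\eta>0$, the function $w_i+\eta\iota$ is injective and preserves all strict inequalities between values of $w_i$.

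Let $u_i$ be an increasing affine rescaling of $w_i+\eta\iota$ into $[0,\frac12]$. Each $u_i$ costs two edges. Let $z$ be such a rescaling of the gate's value. Then (3) holds with $\ell=0$. Apply the claim, and undo the rescaling with one more edge. The gate costs at most $T(k,b)+2k+1$ edges, and (4) finishes the proof. ∎

### A.2 Proof of the hypercontractive inequality

*Proof of Lemma 2.* We show that all nonnegative functions $a,b$ on $\{0,1\}^d$ satisfy
$$
\mathbb E_\pi[a(x)b(y)]\le\|a\|_{L^{3/2}(\mu)}\|b\|_{L^{3/2}(\nu)}.
\tag{5}
$$
The lemma is the case of indicator functions.

Let $d=1$, and write $a(0)=s^2$ and $a(1)=t^2$ with $s,t\ge0$. The function $\bar a(y)=\mathbb E[a(x)\mid y]$ equals $s^2$ with probability $1/3$ and $(s^2+t^2)/2$ with probability $2/3$. Therefore
$$
\begin{aligned}
36\Big(\|a\|_{L^{3/2}(\mu)}^3-\|\bar a\|_{L^3(\nu)}^3\Big)
&=4(2s^3+t^3)^2-12s^6-3(s^2+t^2)^3\\
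&=s^6-9s^4t^2+16s^3t^3-9s^2t^4+t^6\\
&=(s-t)^4(s^2+4st+t^2)\ \ge\ 0 .
\end{aligned}
$$
Hölder's inequality applied to $\mathbb E_\nu[\bar a\,b]$ gives (5).

For $d>1$, condition on $(x_d,y_d)$ and use induction. This bounds the left side of (5) by
$$
\mathbb E\big[\|a(\cdot,x_d)\|_{3/2}\,\|b(\cdot,y_d)\|_{3/2}\big].
$$
The case $d=1$, applied to these two functions of the last coordinate, completes the proof. ∎

### A.3 Proof of the rounding bridge

*Proof of Lemma 3.* Put the network in the form (2), with $f=\mathbf 1[z_m\ge\tau]$. We keep its edge functions and choose the grids in the order $v=1,\ldots,m$. Once the earlier grids are fixed, define a function on the cube by
$$
a_v=\phi_v(\hat z_{p(v)})+\psi_v(\hat z_{q(v)}).
$$
For a random variable $Z$ with finitely many values, call the numbers
$$
\min\{t:\Pr[Z\le t]\ge j/G\},\qquad 1\le j<G,
$$
its quantiles. An interval that contains no quantile has probability at most $1/G$.

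Let $\Gamma_v$ consist of $\max a_v$, the quantiles of $a_v$ under $\mu$, and the quantiles of $z_v$ under $\nu$. Then $|\Gamma_v|\le2G$, and $\hat z_v=\lceil a_v\rceil_{\Gamma_v}$ is defined on the whole cube. Set $h=\mathbf 1[\hat z_m\ge\tau]$, so that $h\in\mathcal H_{m,G}$.

By monotonicity of the edges and induction, $\hat z_v\ge a_v\ge z_v$ at every point. Hence $h\ge f$.

Now draw $(x,y)\sim\pi$. Let $E_v$ be the event that $a_v(x)$ and $z_v(y)$ lie in the same connected component of $\mathbb R\setminus\Gamma_v$. For each component $I$, both $\mu_I=\mu(a_v\in I)$ and $\nu_I=\nu(z_v\in I)$ are at most $1/G$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
\pi(E_v)\le\sum_I(\mu_I\nu_I)^{2/3}\le G^{-1/3}\sum_I(\mu_I\nu_I)^{1/2}\le G^{-1/3}.
\tag{6}
$$

Suppose that none of the events $E_v$ occurs. We claim that
$$
\hat z_v(x)\le z_v(y)\qquad\text{at every node }v.
\tag{7}
$$
At the inputs this says $x\le y$. If (7) holds at $p(v)$ and $q(v)$, then $a_v(x)\le z_v(y)$ by monotonicity. Since $E_v$ does not occur, the closed interval $[a_v(x),z_v(y)]$ contains a knot. The value $\hat z_v(x)$ is at most that knot, which proves (7) at $v$.

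In particular, $h(x)\le f(y)$ outside $E_1\cup\dots\cup E_m$. Taking expectations and using (6) gives $\mu(h)\le\nu(f)+mG^{-1/3}$. ∎

### A.4 Proof of the capacity bound

*Proof of Lemma 4.* Let $S(M,p)$ be the largest number of sign vectors in $\{-,0,+\}^M$ taken by $M$ linear forms on $\mathbb R^p$. The cells with a fixed sign vector are convex. A new nonzero form splits a cell into at most three parts, and does so only if its kernel meets the cell. Hence $S(M,p)\le S(M-1,p)+2S(M-1,p-1)$, and by induction $S(M,p)\le(2M+1)^p$.

Set $H=2G$ and give each input node the grid $\{0,1\}$. List every grid in increasing order, repeating its last knot until the list has length $H$. Encode the value of a node by its first position in that list.

Fix a node $v$. Let $\alpha_1,\ldots,\alpha_H$ be the values of $\phi_v$ on the list of $p(v)$. Let $\beta_1,\ldots,\beta_H$ be the values of $\psi_v$ on the list of $q(v)$, and let $\gamma_1,\ldots,\gamma_H$ be the list of $v$. If the predecessors have positions $i$ and $j$, then the position of $v$ is the least $l$ with $\alpha_i+\beta_j-\gamma_l\le0$. This rule is determined by the signs of $H^3$ linear forms in $3H$ real parameters. There are therefore at most $(2H^3+1)^{3H}$ rules.

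Each node has at most $(m+d)^2$ choices of predecessors. The graph and the rules determine the output position on every Boolean input. The threshold selects one of $H+1$ final segments of positions. Thus
$$
|\mathcal H_{m,G}|\le(H+1)\Big[(m+d)^2(2H^3+1)^{3H}\Big]^m ,
$$
and the lemma follows by taking logarithms. ∎

### A.5 Proof of the grid-KAN lower bound

*Proof of Lemma 5.* All $o(1)$ terms below are uniform in $N$ and $m$ as $d\to\infty$. Put $t=d^{2/3}$ and
$$
X=\{x:|x|\ge d/3-t\},\qquad Y=\{y:|y|\le2d/3+t\}.
$$
By Chebyshev's inequality, $\mu(X)=1-o(1)$ and $\nu(Y)=1-o(1)$. Draw $x^1,\ldots,x^N$ independently from $\mu$ conditioned on $X$, and let
$$
f(y)=\mathbf 1[\,y\ge x^i\text{ for some }i\,].
\tag{8}
$$

**Part (a).** By (1), $\mu(x)\nu(y)\le2^{4d/3+2t}9^{-d}$ for $x\in X$ and $y\in Y$. There are only $3^d$ pairs with $x\le y$. Hence
$$
\mathbb E\,\nu(f)\le1-\nu(Y)+\frac{N}{\mu(X)}\,2^{2t}\Big(\frac{16}{27}\Big)^{d/3}.
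$$
Since $\frac13\log_2\frac{27}{16}>0.2516$ and $N\le2^{0.251d}$, the right side is $o(1)$. By Markov's inequality, (a) holds with probability $1-o(1)$.

**Part (b).** Fix $h$ with $\mu(h)\le3/4$. If $h\ge f$, then $h(x^i)=1$ for every $i$. For large $d$, this has probability at most $(4/5)^N$.

Take $c\le1$, so that $m\le2^d$ and $N\ge d$. Lemma 4 gives
$$
\ln|\mathcal H_{m,8m^3}|\le Cm^4d\le Cc^4N\le N/10
$$
when $c$ is small enough. Since $\ln(5/4)>1/5$, part (b) fails with probability at most $e^{-N/10}=o(1)$. Both parts therefore hold for some choice of the sample. ∎

### A.6 Proof of the main theorem

*Proof of Theorem 1.* We start with the last assertion. Let $m=\lfloor c(N/d)^{1/4}\rfloor$. Every network has an edge, so we may assume $m\ge1$. Take $f$ from Lemma 5.

Suppose that a monotone KAN with at most $m$ edges classifies $f$. Lemma 3 with $G=8m^3$ gives $h\in\mathcal H_{m,8m^3}$ with $h\ge f$ and
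$$
\mu(h)\le\tfrac14+\tfrac12=\tfrac34 .
$$
This contradicts Lemma 5(b).

Now take $N=\lfloor2^{0.251d}\rfloor$. Since $0.251/4=0.06275$, part (a) follows for large $d$.

Apply Lemma 1 with $D=\{0,1\}^d$. A circuit for $f$ with $s$ gates of fan-in $k$ must satisfy
$$
d+(2k+9)\binom{d+k-1}{k-1}s\ \ge\ 2^{0.0627d}.
$$
For $k=2$ the coefficient of $s$ is $13(d+1)$. Since $0.0627>1/16$, this gives (b). For $k\le d/400$,
$$
\binom{d+k-1}{k-1}\le\Big(\frac{e(d+k)}{k}\Big)^k\le(401e)^{d/400}\le2^{0.026d}.
$$
Since $0.0627-0.026>1/30$, this gives (c). ∎

### A.7 Proofs of the corollaries

*Proof of Corollary 1.* We recall Rosenbloom's construction. For $u\in\{0,1\}^r$, let
$$
P_\pm(u)=\sum_{i=1}^r(2^{r+1}\pm2^i)u_i .
$$
Suppose that $P_+(u)\le P_+(u')$ and $P_-(u)\le P_-(u')$. Adding the two inequalities gives $|u|\le|u'|$. If the weights are equal, both inequalities are equalities, and so $u=u'$.

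Every slice function is therefore a monotone function of $(P_+,P_-)$, and it costs at most $2r$ real gates. A circuit of slice gates with $W$ wires thus gives a monotone real circuit with at most $2W$ gates. Apply Theorem 1(b). ∎

*Proof of Corollary 2.* Lemma 1 gives a monotone KAN with $m=O(sd)$ edges. Apply Lemma 3 with $G=\lceil(m/\eta)^3\rceil$. It remains to show that each $h\in\mathcal H_{m,G}$ has a monotone Boolean circuit of size $O(mG^2)$, with constants allowed.

We compute the bits $\mathbf 1[\hat z_v\ge\gamma]$ for all nodes $v$ and knots $\gamma\in\Gamma_v$. Since $\hat z_v$ is a monotone function of its two predecessors, each such bit is an OR of terms
$$
\mathbf 1[\hat z_{p(v)}\ge\alpha]\wedge\mathbf 1[\hat z_{q(v)}\ge\beta],
$$
where $\alpha,\beta$ are knots. For each $\alpha$, only the least $\beta$ that occurs is needed. Each bit therefore costs $O(G)$ gates, and there are at most $2mG$ bits. Finally, $h$ is one of these bits or a constant. ∎

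*Proof of Corollary 3.* Under the hypothesis, Impagliazzo & Wigderson (1997) give the following. For each $S$, one can list in time $S^{O(1)}$ a set of strings of length $S$ such that every Boolean circuit of size $S$ that accepts at least a tenth of all strings accepts a listed string.

Let $m=\lceil2^{\delta d}\rceil$ for a small rational $\delta>0$. Fix a polynomial-time procedure that samples $\mu$, up to total variation distance $o(1)$, from $d^2$ uniform bits. Let $X$ be as in Appendix A.5.

Consider any $h\in\mathcal H_{m,8m^3}$ with $\mu(h)\le3/4$. For large $d$, the sampled point lies in $X\cap h^{-1}(0)$ with probability at least $1/5$. By the preceding proof, this event has a circuit of size $(md)^{O(1)}$. We can therefore list, in time $(md)^{O(1)}$, points $x^1,\ldots,x^N\in X$ such that every such $h$ vanishes at one of them.

Choose $\delta$ so that $N\le2^{d/10}$, and define $f$ by (8). Then $f$ is computable in time $2^{O(d)}$, and
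$$
\nu(f)\le N(2/3)^{d/3-t}=o(1).
$$
So $f$ has both properties in Lemma 5. As in Appendix A.6, it requires more than $m$ KAN edges, and hence $2^{\Omega(d)}$ real gates. ∎

*Proof of Corollary 4.* For (a), let $\tilde f$ be the multilinear extension of the function in Theorem 1. It is monotone on $[0,1]^d$ and takes values in $[0,1]$. A derivative in $r\ge1$ distinct variables is an average of alternating sums of $2^r$ Boolean values, so its absolute value is at most $2^{r-1}$. Derivatives that repeat a variable vanish.

Thus $2^{1-n}\tilde f\in F^\uparrow_{d,n}$. A network that approximates this function with error below $2^{-n}$ classifies $f$ at threshold $2^{-n}$. Theorem 1(a) then gives the bound.

For (b), let $q=\lceil d/\epsilon\rceil$. Use $d$ edges to round the inputs down to multiples of $1/q$. This changes the target by at most $d/q\le\epsilon$. On the resulting grid, the target is a single monotone gate of fan-in $d$. Lemma 1 with $b=d\lceil\log_2(q+1)\rceil$ realizes it exactly. The total number of edges is at most
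$$
2d+(2d+9)\Big(\frac{e(b+d)}{d}\Big)^d\le\big(C\ln(2d/\epsilon)\big)^d . \qquad ∎
$$
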